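# On the range of mixing needed for the almost sure limit theorem for maxima of random fields with missing observations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zheng and Tan (2023) proved an almost sure limit theorem for the maxima of complete and incomplete samples from a planar random field. Their mixing condition links the levels of each sample to those of all smaller samples. We determine when this link can be given up. We take continuous marginals, quantile levels and independent missingness indicators. Mixing is assumed, at rate $(\log\log N)^{-2-\epsilon}$, only at the two levels of a sample of size $N$, but on rectangles with up to $Nw(N)$ sites, where $w$ is nondecreasing. Together with weak convergence, this implies the almost sure theorem along squares if and only if $\log w(N)/\log\log\log N\to\infty$. For stationary fields and i.i.d. indicators the exact condition is $w(N)/\log\log\log N\to\infty$. Without stationarity, the shorter side of the rectangle must also outgrow every power of the iterated logarithm of the longer side, however large $w$ is. In all our counterexamples the exceedances are exactly independent on the rectangles in question.

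**Key Words:** extreme value theory; random fields; missing observations; almost sure limit theorem; mixing conditions; counterexamples

**AMS Classification:** Primary 60G70; secondary 60G60, 60F15

## 1 Introduction

Let $\{X_n,n\ge1\}$ be a stationary sequence with partial maxima $M_n$, and let $nP(X_1>u_n)\to\tau$. Under the conditions $D(u_n)$ and $D'(u_n)$ of Leadbetter et al. (1983),
$$\lim_{n\to\infty}P(M_n\le u_n)=e^{-\tau}.$$
Mladenović and Piterbarg (2006) treated samples in which only a proportion $\lambda$ of the variables is observed. They found the joint limit law of the complete and the observed maximum, and Krajka (2011) allowed $\lambda$ to be random. The mixing conditions in these weak limit theorems concern one sample size at a time.

Almost sure versions for i.i.d. sequences are due to Fahrner and Stadtmüller (1998) and Cheng et al. (1998). They were extended to Gaussian sequences by Csáki and Gonchigdanzan (2002), to incomplete samples by Tong and Peng (2011), and to random fields by Tan and Wang (2014) and Pereira and Tan (2017). The work closest to ours is Zheng and Tan (2023). We fix some notation in order to describe it.

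For $\mathbf n=(n_1,n_2)\in\mathbb Z_+^2$, put $|\mathbf n|=n_1n_2$ and $\mathbf{R_n}=\{1,\dots,n_1\}\times\{1,\dots,n_2\}$. We write $\mathbf n\to\infty$ if both coordinates tend to infinity, and $a\ll b$ if $a=O(b)$. Throughout, $0<\tau\le\kappa$ are fixed and $\mathbf X=\{X_{\mathbf i}\}$ has continuous marginal distribution functions $F_{\mathbf i}$. For real $N\ge1$ the levels are the quantiles
$$u_{N,\mathbf i}=F_{\mathbf i}^{-1}(e^{-\tau/N}),\qquad v_{N,\mathbf i}=F_{\mathbf i}^{-1}(e^{-\kappa/N}).$$
The indicators $\varepsilon_{\mathbf i}$ of the observed sites are independent of each other and of $\mathbf X$. Put $X_{\mathbf i}(\varepsilon)=X_{\mathbf i}$ if $\varepsilon_{\mathbf i}=1$, and $X_{\mathbf i}(\varepsilon)=-\infty$ otherwise. Let $S_{\mathbf n}=\sum_{\mathbf i\in\mathbf{R_n}}\varepsilon_{\mathbf i}$ and
$$\mathcal B_N(\mathbf I)=\bigcap_{\mathbf i\in\mathbf I}\{X_{\mathbf i}(\varepsilon)\le v_{N,\mathbf i},\ X_{\mathbf i}\le u_{N,\mathbf i}\},\qquad A_{\mathbf k}=\mathcal B_{|\mathbf k|}(\mathbf{R_k}).$$
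The case $\tau=\kappa$ is that of complete samples.

Suppose that $S_{\mathbf n}/|\mathbf n|\to\lambda$ in probability. By the zero-one law, $\lambda$ is then a constant. Zheng and Tan, who allow more general levels, obtain
$$P(A_{\mathbf n})\to e^{-\lambda\kappa-(1-\lambda)\tau}\tag{1}$$
under planar versions $\mathbf D$ and $\mathbf D'$ of Leadbetter's conditions. For $n_1=O(n_2)$ they also obtain
$$\frac1{\log n_1\log n_2}\sum_{\mathbf k\in\mathbf{R_n}}\frac{\mathbf 1_{A_{\mathbf k}}}{|\mathbf k|}\to e^{-\lambda\kappa-(1-\lambda)\tau}\quad a.s.\tag{2}$$
under a further condition $\mathbf D^*$. This requires events at the levels of $\mathbf{R_n}$ to be nearly independent of events at the levels of every smaller sample $\mathbf{R_k}$, at rate $(\log\log n_1\log\log n_2)^{-1-\epsilon}$. The condition of Pereira and Tan also links different sample sizes. In their Remark 2.2, Zheng and Tan describe $\mathbf D^*$ as a technical condition and point to its additional levels and index sets.

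In this paper we ask how much of this is needed. We show that $\mathbf D^*$ cannot simply be dropped, even if the coefficient in $\mathbf D$ is zero. We also show that the additional levels can all be dropped if a condition of type $\mathbf D$, with a rate, holds on a slightly larger rectangle, and we find exactly how much larger it must be. For sums, it is known that weak convergence need not imply the almost sure limit theorem (Lifshits, 2002). We know of no earlier result on the range of mixing needed for maxima.

Below, $w:[1,\infty)\to[1,\infty]$ is nondecreasing and $\pi_1,\pi_2$ are the coordinate projections.

**Definition 1.1.** Let $\alpha_N$ be the supremum of
$$\big|P(X_{\mathbf i}\le z_{\mathbf i},\,\mathbf i\in\mathbf I\cup\mathbf J)-P(X_{\mathbf i}\le z_{\mathbf i},\,\mathbf i\in\mathbf I)\,P(X_{\mathbf i}\le z_{\mathbf i},\,\mathbf i\in\mathbf J)\big|$$
over all choices $z_{\mathbf i}\in\{u_{N,\mathbf i},v_{N,\mathbf i}\}$, all $\mathbf n$ with $|\mathbf n|\le Nw(N)$, and all $\mathbf I,\mathbf J\subseteq\mathbf{R_n}$ with $\min\pi_r(\mathbf J)-\max\pi_r(\mathbf I)\ge N^{1/3}$ for $r=1$ or $r=2$. The field satisfies *condition $\mathbf D_w$* if $\alpha_N\ll(\log\log N)^{-2-\epsilon}$ as $N\to\infty$, for some $\epsilon>0$.

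This is the rate in $\mathbf D^*$ when the two sides are comparable. Our counterexamples have a much stronger property.

**Definition 1.2.** The field is *$w$-independent* if the vectors
$$\big(\mathbf 1_{\{X_{\mathbf i}>u_{N,\mathbf i}\}},\mathbf 1_{\{X_{\mathbf i}>v_{N,\mathbf i}\}}\big),\qquad\mathbf i\in\mathbf{R_n},$$
are independent whenever $N\ge1$ and $|\mathbf n|\le Nw(N)$.

A $w$-independent field satisfies $\mathbf D_w$ and $\mathbf D$ with coefficient zero, whatever gap is used. It also satisfies $\mathbf D'$. Moreover $P(A_{\mathbf n})=E\exp(-\tau-(\kappa-\tau)S_{\mathbf n}/|\mathbf n|)$, so (1) holds whenever $S_{\mathbf n}/|\mathbf n|\to\lambda$ in probability.

## 2 Main results

Put $\ell(n)=\sum_{k\le n}1/k$ and
$$\Delta_{\mathbf n}=\frac1{\ell(n_1)\ell(n_2)}\sum_{\mathbf k\in\mathbf{R_n}}\frac{\mathbf 1_{A_{\mathbf k}}-P(A_{\mathbf k})}{|\mathbf k|}.$$
Given (1), statement (2) along any family of rectangles with $\mathbf n\to\infty$ is equivalent to $\Delta_{\mathbf n}\to0$ a.s. along that family.

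In what follows, $h:[1,\infty)\to\mathbb Z_+$ is nondecreasing with $h(x)\le x$, and $F$ is any continuous distribution function. When all marginals equal $F$ we write $v_N$ for $v_{N,\mathbf i}$.

**Theorem 2.1.** *Consider the conditions*
$$\frac{\log w(N)}{\log\log\log N}\to\infty,\tag{3}$$
$$\frac{\log h(N)}{\log\log\log N}\to\infty.\tag{4}$$

*(i) If (3) and (4) hold and $\mathbf X$ satisfies $\mathbf D_w$, then $\Delta_{\mathbf n}\to0$ a.s. as $\mathbf n\to\infty$ subject to $\min(n_1,n_2)\ge h(\max(n_1,n_2))$. In particular, $\Delta_{(n,n)}\to0$ a.s.*

*(ii) If (3) fails, there is a $w$-independent field with all marginals equal to $F$ such that*
$$\liminf_{n\to\infty}\Delta_{(n,n)}<0\quad a.s.$$
*For this field even the variables $\max(X_{\mathbf i},v_N)$, $\mathbf i\in\mathbf{R_n}$, are independent whenever $|\mathbf n|\le Nw(N)$.*

**Remark 2.1.** Condition (3) says that $w$ outgrows every power of $\log\log N$. The last assertion of (ii) shows that bringing in all the levels above $v_N$ does not lower this threshold. In particular, fix any $L>0$. Then (2) can fail along squares even though the coefficient of $\mathbf D^*$ vanishes whenever $\mathbf{R_k}\cup\mathbf{R_n}$ fits in a rectangle with $|\mathbf k|(\log\log|\mathbf k|)^L$ sites.

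The restriction (4) on the shape is also exact.

**Theorem 2.2.** *There is a field with all marginals equal to $F$ which is $w$-independent for $w\equiv\infty$ and such that, for every $h$ violating (4),*
$$\liminf_{n\to\infty}\Delta_{(h(n),n)}<0\quad a.s.$$

Stationarity removes the restriction on the shape and replaces the threshold for $w$ by its logarithm.

**Theorem 2.3.** *Let the indicators be i.i.d., and consider the condition*
$$\frac{w(N)}{\log\log\log N}\to\infty.\tag{5}$$

*(i) If (5) holds and $\mathbf X$ is strictly stationary and satisfies $\mathbf D_w$, then $\Delta_{\mathbf n}\to0$ a.s. as $\mathbf n\to\infty$.*

*(ii) If (5) fails, there is a strictly stationary, ergodic, $w$-independent field with marginal $F$ such that $\liminf_{n\to\infty}\Delta_{(n,n)}<0$ a.s.*

**Remark 2.2.** The positive parts do not use $\mathbf D'$, so they also apply when exceedances cluster. Our sharpness claims concern $w$ and $h$. We do not claim that the rate in Definition 1.1 is optimal, or that $\mathbf D^*$ implies $\mathbf D_w$.

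## 3 Applications

Suppose that the upper part of every sample behaves exactly as in the i.i.d. case. How far down must this agreement reach to force the almost sure limit theorem? The answer is simplest on the Gumbel scale. Write $M_{\mathbf k}=\max_{\mathbf i\in\mathbf{R_k}}X_{\mathbf i}$ and $\widetilde M_{\mathbf k}=\max_{\mathbf i\in\mathbf{R_k}}X_{\mathbf i}(\varepsilon)$.

**Corollary 3.1.** *Fix $x\le y$, and suppose that $S_{\mathbf n}/|\mathbf n|\to\lambda$ in probability. Let $d$ be nondecreasing with $0\le d(N)\le\frac12\log N$. Consider the fields with standard Gumbel marginals for which the variables*
$$\max\{X_{\mathbf i},\ \log|\mathbf n|-d(|\mathbf n|)\},\qquad \mathbf i\in\mathbf{R_n},$$
*are independent whenever $|\mathbf n|$ is large enough. All these fields satisfy*
$$\frac1{(\log n)^2}\sum_{\mathbf k\in\mathbf R_{(n,n)}}\frac1{|\mathbf k|}\mathbf 1_{\{\widetilde M_{\mathbf k}\le\log|\mathbf k|+x,\ M_{\mathbf k}\le\log|\mathbf k|+y\}}\to\exp\big(-\lambda e^{-x}-(1-\lambda)e^{-y}\big)\quad a.s.$$
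*if and only if $d(N)/\log\log\log N\to\infty$.*

For nonstationary sequences, even complete independence at each separate level is not enough.

**Corollary 3.2.** *Let $\Phi(u_k)=e^{-\tau/k}$. There is a sequence $\{X_i\}$ with standard normal marginals such that $\{\mathbf 1_{\{X_i>u\}},i\ge1\}$ is i.i.d. for every $u\in\mathbb R$, and yet*
$$\liminf_{n\to\infty}\frac1{\log n}\sum_{k=1}^n\frac1k\mathbf 1_{\{M_k\le u_k\}}<e^{-\tau}\quad a.s.$$

## 4 Auxiliary results and proofs

We prove two lemmas for the positive results and three for the counterexamples, and then turn to the theorems. Put $\Lambda=\Lambda(N)=\log\log\max(N,e^{e^e})$ and
$$\omega_{\mathbf i}=\tau+(\kappa-\tau)\varepsilon_{\mathbf i},\qquad Z_{\mathbf i}=-\log F_{\mathbf i}(X_{\mathbf i}),\qquad V_{\mathbf i}=Z_{\mathbf i}/\omega_{\mathbf i}.$$
Up to a null set, $\mathcal B_N(\mathbf I)=\{V_{\mathbf i}\ge1/N,\ \mathbf i\in\mathbf I\}$, and we use this version from now on. Each $Z_{\mathbf i}$ is standard exponential, so
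$$P(x\le V_{\mathbf i}<y)\le\kappa(y-x),\qquad0\le x\le y.\tag{6}$$
Let $\mathbf I,\mathbf J$ be as in Definition 1.1. Conditioning on the indicators and using their independence, we get
$$|P(\mathcal B_N(\mathbf I\cup\mathbf J))-P(\mathcal B_N(\mathbf I))P(\mathcal B_N(\mathbf J))|\le\alpha_N.\tag{7}$$

**Lemma 4.1.** *Let $\zeta(s,t)$, $s,t\ge0$, be a uniformly bounded, jointly measurable process, and let $\epsilon>0$. Suppose that $P(|\zeta(s,t)|>\delta)\ll\Lambda(e^{s+t})^{-2-\epsilon}$ for each $\delta>0$. Then*
$$\frac1{T_1T_2}\int_0^{T_1}\!\!\int_0^{T_2}|\zeta(s,t)|\,dt\,ds\to0\quad a.s.\ \text{as }T_1,T_2\to\infty.$$

**Proof.** The substitution $x=\log(1+s)$, $y=\log(1+t)$ gives
$$E\iint\frac{\mathbf 1_{\{|\zeta(s,t)|>\delta\}}}{(1+s)(1+t)}\,ds\,dt\ll\int_0^\infty\!\!\int_0^\infty\frac{dx\,dy}{(1+\max(x,y))^{2+\epsilon}}<\infty.$$
For $T_1,T_2\ge1$, the function $(T_1T_2)^{-1}\mathbf 1_{[0,T_1]\times[0,T_2]}$ is at most $4/((1+s)(1+t))$, and it tends to zero pointwise. By dominated convergence, the average of $\mathbf 1_{\{|\zeta|>\delta\}}$ tends to zero a.s. Now let $\delta\to0$ along a sequence. $\square$

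The next lemma uses the moment method familiar from tail bounds under limited independence (Schmidt et al., 1995).

**Lemma 4.2.** *Let $W=W(N)$ satisfy $W/\log\Lambda\to\infty$. Let $Y$ and $\widehat Y$ take values in $[0,1]$, and suppose that*
$$|EY^r-E\widehat Y^r|\le C\Lambda^{-2-\epsilon}\ \ (r=1,2,\dots),\qquad Ee^{\theta W(\widehat Y-E\widehat Y)}\le e^{C\theta^2W}\ \ (|\theta|\le\tfrac12).$$
*Then $P(|Y-EY|>\delta)\ll\Lambda^{-2-\epsilon/2}$ for each $\delta\in(0,1)$. The implied constant depends only on $\delta,\epsilon,C$ and the function $W$.*

**Proof.** Let $\mu=E\widehat Y$ and $k=\lceil\beta\log\Lambda\rceil$, where $\beta\log(16/\delta^2)=\epsilon/2$. For large $N$ we have $\theta:=\sqrt{k/W}\le1/2$ and $|EY-\mu|\le\delta/2$. Since $x^{2k}\le(2k)!\cosh x$,
$$E(\widehat Y-\mu)^{2k}\le(2k)!\,(\theta W)^{-2k}e^{Ck}\le(4e^Ck/W)^k.$$
By the binomial expansion, $E(Y-\mu)^{2k}$ exceeds this bound by at most $4^kC\Lambda^{-2-\epsilon}$. Markov's inequality gives
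$$P(|Y-EY|>\delta)\le\Big(\frac{16e^Ck}{\delta^2W}\Big)^k+\Big(\frac{16}{\delta^2}\Big)^kC\Lambda^{-2-\epsilon}.$$
As $k/W\to0$, the first term is eventually below any fixed negative power of $\Lambda$. The second is $\ll\Lambda^{-2-\epsilon/2}$. $\square$

All the counterexamples come from one construction. We realize $Z_{\mathbf i}$ as the lowest point of a point process over the site $\mathbf i$. The idea is to reuse the same random heights in many places, no two of which are seen together.

Let $\mathcal J$ be an infinite set of positive integers, called *generations*. Generation $j$ has a number $b_j>2$, an integer $r_j\ge1$, and finitely many *cells*. A cell $c$ of generation $j$ consists of

- a set of sites $\mathbf B_c\subseteq\mathbb Z^2$;
- an interval of heights $I_c=[\sigma_c,b_j\sigma_c)\subset(0,1)$;
- a labelling $\phi_c:\mathbf B_c\to\mathbb Z/q_c\mathbb Z$.

We require that the sets $\mathbf B_c\times I_c$ be pairwise disjoint, and that
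$$1/j\le(b_j-1)^{-r_j}\to0,\qquad \nu_c:=q_c(b_j-1)\sigma_c\ge r_j.\tag{8}$$

The following random objects are all independent. Each cell has a Poisson variable $K_c$ of mean $\nu_c$ and uniform labels $g_{c,1},g_{c,2},\ldots\in\mathbb Z/q_c\mathbb Z$. Each generation has variables $\xi_{j,1},\xi_{j,2},\dots$, uniform on $[1,b_j)$, which are shared by all its cells. Over each site there is a unit rate *background* Poisson process on the heights in $(0,\infty)$ not covered by a cell.

Cell $c$ contributes the points
$$(\mathbf i,\sigma_c\xi_{j,m}),\qquad m\le K_c,\quad\mathbf i\in\mathbf B_c,\quad\phi_c(\mathbf i)=g_{c,m}.$$
Let $Z_{\mathbf i}$ be the infimum of the heights of all points over $\mathbf i$, and put $X_{\mathbf i}=F^{-1}(e^{-Z_{\mathbf i}})$.

Given a finite set of sites $\mathbf R$ and $0\le x\le y$, call a cell *cut* if $\mathbf B_c\times I_c$ meets $\mathbf R\times[x,y]$. Call $(\mathbf R,[x,y])$ *regular* if at most one cell is cut and $\phi_c$ is injective on $\mathbf R\cap\mathbf B_c$ whenever $\sigma_c\le y$.

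**Lemma 4.3.** *If $(\mathbf R,[x,y])$ is regular, the family $\{\mathbf 1_{\{Z_{\mathbf i}\ge z\}}:\mathbf i\in\mathbf R,\ z\in[x,y]\}$ has the same law as for i.i.d. standard exponential variables. Every $X_{\mathbf i}$ has distribution function $F$.*

**Proof.** Cells that miss $\mathbf R$ or lie above $y$ do not affect the family. Cells lying below $x$ affect it only through $K_c$ and the labels. So the variables $\xi_{j,m}$ enter only through the cut cell, and the law is unchanged if each cell is given its own independent copy of them.

After this change, the pairs (label, height) of cell $c$ form a unit rate Poisson process on $(\mathbb Z/q_c\mathbb Z)\times I_c$, independently for different cells. By injectivity, the points in $\mathbf R\times(0,y]$ form a unit rate Poisson process. This proves the first assertion. The second follows because $(\{\mathbf i\},[z,z])$ is always regular. $\square$

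Fix $\gamma>0$. We call $\mathbf k$ *exposed* to a cell $c$ of generation $j$ if
$$2\kappa/b_j\le|\mathbf k|\sigma_c\le\tau/2\qquad\text{and}\qquad\#(\mathbf{R_k}\cap\mathbf B_c)\ge\gamma q_c/r_j.$$
The *weight* of a set of indices $\mathbf k$ is the sum of $1/|\mathbf k|$ over that set.

**Lemma 4.4.** *Suppose that $(\mathbf{R_k},[\tau/|\mathbf k|,\kappa/|\mathbf k|])$ is regular for every $\mathbf k$. Let $\mathcal J'\subseteq\mathcal J$ satisfy $\sum_{j\in\mathcal J'}1/j=\infty$, and let $|\mathbf n(j)|\to\infty$. Suppose that, for all large $j\in\mathcal J'$, the indices in $\mathbf R_{\mathbf n(j)}$ exposed to cells of generation $j$ have weight at least $\gamma\,\ell(n_1(j))\ell(n_2(j))$. Then*
$$\liminf_{j\to\infty,\ j\in\mathcal J'}\Delta_{\mathbf n(j)}<0\quad a.s.$$

**Proof.** Let $E_j=\{\xi_{j,m}<2\text{ for all }m\le r_j\}$, and let $\mathcal E$ be the $\sigma$-field generated by these events. They are independent, and $P(E_j)=(b_j-1)^{-r_j}$. By (8), almost surely $E_j$ occurs for infinitely many $j\in\mathcal J'$.

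Fix $\mathbf k$. Call a point $(\mathbf i,z)$ bad if $\mathbf i\in\mathbf{R_k}$ and $z<\omega_{\mathbf i}/|\mathbf k|$. Then $A_{\mathbf k}$ is the event that there is no bad point. If no cell is cut, $A_{\mathbf k}$ is independent of $\mathcal E$.

Otherwise let $c$ be the cut cell and $j$ its generation, and condition on the indicators. Whether there is a bad point outside $c$ does not depend on $K_c$, on the labels of $c$, or on any of the variables $\xi$. The pairs $(g_{c,m},\xi_{j,m})$ produce bad points independently, each with some probability $p$. Given $E_j$ they remain independent, and the probability for the first $r_j$ pairs becomes some $p'\ge p$. Averaging over the indicators gives $P(A_{\mathbf k}\mid E_j)\le P(A_{\mathbf k})$.

We also have $P(A_{\mathbf k}\mid E_j^c)\le P(A_{\mathbf k})/(1-P(E_j))$. Since $\sigma_c\le\kappa/|\mathbf k|$ and each generation is finite, $j\to\infty$ as $|\mathbf k|\to\infty$. Hence, with a nonrandom error term,
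$$P(A_{\mathbf k}\mid\mathcal E)\le P(A_{\mathbf k})+o(1)\qquad\text{as }|\mathbf k|\to\infty.\tag{9}$$

Now let $\mathbf k$ be exposed to $c$. Then $[\tau/|\mathbf k|,\kappa/|\mathbf k|]\subseteq[2\sigma_c,b_j\sigma_c/2]$, so $c$ is the cut cell and
$$p'=\#(\mathbf{R_k}\cap\mathbf B_c)/q_c\ge\gamma/r_j,\qquad p\le p'/2.$$
Thus $\chi:=(1-p')/(1-p)\le1-p'/2\le e^{-\gamma/(2r_j)}$, and
$$\frac{P(A_{\mathbf k}\mid E_j,\varepsilon)}{P(A_{\mathbf k}\mid\varepsilon)}=\frac{E[(1-p)^{K_c}\chi^{\min(K_c,r_j)}]}{E(1-p)^{K_c}}=E\chi^{\min(K',r_j)},$$
where $K'$ is Poisson with mean $\nu_c(1-p)\ge r_j/2\ge1/2$. The Paley–Zygmund inequality gives $P(K'\ge r_j/4)\ge1/12$. So the ratio is at most $1-(1-e^{-\gamma/8})/12$.

By Lemma 4.3, $P(A_{\mathbf k})\ge e^{-\kappa}$. It follows that on $E_j$ every index exposed to generation $j$ satisfies $P(A_{\mathbf k}\mid\mathcal E)\le P(A_{\mathbf k})-\gamma'$, for a constant $\gamma'>0$. Together with (9), this gives
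$$E(\Delta_{\mathbf n(j)}\mid\mathcal E)\le-\gamma\gamma'+o(1)\quad\text{on }E_j,\ j\in\mathcal J'.$$
Since $|\Delta_{\mathbf n}|\le1$, the conditional Fatou lemma shows that the lower limit in the statement has expectation at most $-\gamma\gamma'$.

Finally, delete the points of finitely many generations and background processes, and set finitely many indicators to zero. The deleted heights are bounded away from zero and every $Z_{\mathbf i}$ is positive, so only finitely many $\mathbf 1_{A_{\mathbf k}}$ change. By Kolmogorov's zero-one law the lower limit is a.s. constant, and therefore a.s. negative. $\square$

The last lemma is a classical property of Fibonacci lattices (Zaremba, 1966). We include its short proof.

**Lemma 4.5.** *For $H\ge1$ there are an integer $q\in[4H,8H]$ and a homomorphism $\phi:\mathbb Z^2\to\mathbb Z/q\mathbb Z$ that is injective on every rectangle with at most $H$ sites.*

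**Proof.** Take consecutive Fibonacci numbers $a<q$ with $q\in[4H,8H]$, so that $a^2+aq-q^2=\pm1$. Put $\phi(\mathbf i)=i_1-ai_2 \bmod q$. Suppose that two distinct sites of such a rectangle have the same image. Their difference $(x,y)$ satisfies $x=ay-qz$ for an integer $z$, and $|x|,|y|,|xy|\le q/4$. We have
$$q^2(z^2+zy-y^2)=x^2-(2a+q)xy\pm y^2.$$
The left side is a nonzero multiple of $q^2$, because $(z,y)\ne(0,0)$ and $\sqrt5$ is irrational. The right side is at most $7q^2/8$ in absolute value, a contradiction. $\square$

**Proof of Theorem 2.1(i):** Rectangles of equal area and different shapes share the same levels, so we average over shapes. For $N\ge4$ put
$$g=\min\{\log w(N),\ \log h(\sqrt N/2),\ (\log\Lambda)^2\},\qquad m=\lfloor\sqrt{g\log\Lambda}\rfloor,\qquad W=2m+1.$$
By (3) and (4), $W$ is nondecreasing, $W/\log\Lambda\to\infty$ and $W=o(g)$.

For $s,t\ge0$, let $N=e^{s+t}$ and $\mathbf Q(s,t)=\mathbf R_{(\lfloor e^s\rfloor,\lfloor e^t\rfloor)}$, and put
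$$\eta(s,t)=\mathbf 1_{\mathcal B_N(\mathbf Q(s,t))}-P(\mathcal B_N(\mathbf Q(s,t))).$$
Call $(s,t)$ good if $N$ exceeds a large constant and $\min(s,t)\ge W$. Put $\bar\eta(s,t)=W^{-1}\sum_{|a|\le m}\eta(s+a,t-a)$ at good points, and $\bar\eta=0$ elsewhere. We claim that, for each $\delta>0$,
$$P(|\bar\eta(s,t)|>\delta)\ll\Lambda^{-2-\epsilon/4}.\tag{10}$$

By symmetry we may assume that $s\ge t$. The rectangles $\mathbf Q_a=\mathbf Q(s+a,t-a)$, $|a|\le m$, lie in a rectangle with at most $Ne^W\le Nw(N)$ sites and height at most $e^W\sqrt N$. Divide it into vertical strips
$$\mathbf C_{-m}=\{i_1\le e^{s-m}\},\qquad\mathbf C_b=\{e^{s+b-1}<i_1\le e^{s+b}\}\quad(-m<b\le m).$$
Removing the last $\lceil N^{1/3}\rceil$ columns of each strip removes at most $N^{6/7}$ sites in total. By (6) and (7), every subset $\mathbf U$ of the rectangle therefore satisfies
$$\Big|P(\mathcal B_N(\mathbf U))-\prod_bP(\mathcal B_N(\mathbf U\cap\mathbf C_b))\Big|\le W\alpha_N+2\kappa N^{-1/7}\ll\Lambda^{-2-\epsilon/2}.\tag{11}$$

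Let $Y=W^{-1}\sum_a\mathbf 1_{\mathcal B_N(\mathbf Q_a)}$. Define $\widehat Y$ in the same way after replacing the restrictions of $\{V_{\mathbf i}\}$ to the strips by independent copies. Each moment $EY^r$ is an average of probabilities $P(\mathcal B_N(\mathbf Q_{a_1}\cup\dots\cup\mathbf Q_{a_r}))$. Hence (11) bounds $|EY^r-E\widehat Y^r|$ for all $r$.

In the model with independent strips, let $G_b$ be the number of $a$ for which $\mathcal B_N(\mathbf Q_a\cap\mathbf C_b)$ fails. The set $\mathbf Q_a\cap\mathbf C_b$ is empty for $a<b$. For $a\ge b$ it decreases in $a$ and has at most $Ne^{b-a}$ sites. So (6) gives $P(G_b>k)\le\kappa e^{-k}$ for integers $k\ge0$.

Resampling strip $b$ changes $W\widehat Y$ by at most the sum of the old and new values of $G_b$. If we reveal the strips in order, the martingale differences $d_b$ of $W\widehat Y$ therefore satisfy $|d_b|\le G_b+EG_b$, and $G_b$ is independent of the earlier strips. From $e^x\le1+x+x^2e^{|x|}$ we get
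$$E(e^{\theta d_b}\mid\text{earlier strips})\le e^{C\theta^2},\qquad|\theta|\le1/2,$$
with $C$ depending only on $\kappa$. Thus Lemma 4.2 applies with $\epsilon/2$ in place of $\epsilon$, and (10) follows.

Next put $\eta^0(s,t)=\mathbf 1_{A_{\mathbf k}}-P(A_{\mathbf k})$, where $\mathbf k=(\lfloor e^s\rfloor,\lfloor e^t\rfloor)$. At good points, (6) gives
$$E|\eta-\eta^0|\le2\kappa(1-|\mathbf k|/N)\le4\kappa e^{-W}\ll\Lambda^{-3}.$$
Let $T_i=\log(n_i+1)$. By Lemma 4.1, the averages over $[0,T_1]\times[0,T_2]$ of $|\bar\eta|$ and of $|\eta-\eta^0|\mathbf 1_{\rm good}$ tend to zero a.s.

Put $W^*=W(e^{T_1+T_2})$. Since $e^{(T_1+T_2)/2}/2\le\max(n_1,n_2)$, the restriction on $\mathbf n$ gives $W^*=o(\min(T_1,T_2))$. The points of $[0,T_1]\times[0,T_2]$ that are not good have area $O(W^*(T_1+T_2))$. On each line $s+t=\text{const}$, the function $\bar\eta$ is, at good points, a moving average of $\eta$ of fixed width at most $W^*$. So the integrals of $\bar\eta$ and $\eta$ over the rectangle differ by $O(W^*(T_1+T_2))=o(T_1T_2)$.

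Hence the average of $\eta^0$ tends to zero a.s. Since $\sum_k|1/k-\log(1+1/k)|<\infty$, the integral of $\eta^0$ equals $\ell(n_1)\ell(n_2)\Delta_{\mathbf n}+O(T_1+T_2)$. This completes the proof. $\square$

For the counterexamples put $\rho=8\kappa/\tau$ and $N_j=\rho^{5\cdot4^j}$. Then $\ell(N_j)\asymp4^j$ and $\Lambda(N_j)\sim j\log4$. If $\psi$ is nondecreasing and $\liminf\psi(N)/\log\Lambda(N)<\infty$, then
$$\sum_{j:\ \psi(N_j)\le L\log j}\frac1j=\infty\quad\text{for all sufficiently large }L.\tag{12}$$
Indeed, for some $L'>0$ there are arbitrarily large $N$ with $\psi(N)\le L'\log\Lambda(N)$. If $N_J\le N<N_{J+1}$ and $J$ is large, then $\psi(N_j)\le L'\log(2J)\le2L'\log j$ for all $J/2\le j\le J$.

Below, $j_0$ is a sufficiently large constant.

**Proof of Theorem 2.1(ii):** By (12), there is $L>0$ such that $\mathcal J=\{j\ge j_0:w(N_j)\le j^L\}$ satisfies $\sum_{j\in\mathcal J}1/j=\infty$. Let $a_j$ be the least integer with $2^{a_j}\ge j^{L+2}$. Generation $j$ has $b_j=j+1$, $r_j=1$, and one cell for each pair $s,t\in a_j\mathbb Z\cap[4^j,2\cdot4^j]$, given by
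$$\mathbf B_c=(2^s,2^{s+1}]\times(2^t,2^{t+1}],\qquad q_c=2^{s+t},\qquad\sigma_c=1/(jq_c).$$
Each $\phi_c$ is a bijection. Then $\nu_c=1$ and (8) holds.

We claim that $(\mathbf{R_n},[0,\kappa/N])$ is regular when $|\mathbf n|\le Nw(N)$. Suppose that two distinct cells $c,c'$ are cut, with $q_c\le q_{c'}$ and $c$ in generation $j$. Then $N\le\kappa/\sigma_c=\kappa jq_c\le N_j$, so
$$|\mathbf n|\le\kappa j^{L+1}q_c.$$
The cell $c'$ belongs to generation $j$ or to a later one. In both cases one of its exponents exceeds the corresponding exponent of $c$ by at least $a_j$. As $\mathbf{R_n}$ meets both cells, $|\mathbf n|\ge2^{a_j}q_c\ge j^{L+2}q_c$. This is impossible for $j>\kappa$, which proves the claim. Lemma 4.3 now gives the asserted independence.

Every $\mathbf k$ in the box $[2^sj^{1/6},2^sj^{1/3}]\times[2^tj^{1/6},2^tj^{1/3}]$ satisfies $\mathbf{R_k}\supseteq\mathbf B_c$ and $j^{-2/3}\le|\mathbf k|\sigma_c\le j^{-1/3}$. It is therefore exposed to $c$ for any $\gamma\le1$. These boxes are disjoint and lie in $\mathbf R_{(N_j,N_j)}$. Each has weight $\asymp(\log j)^2$, and there are $\asymp16^j/(\log j)^2$ of them. Their total weight is $\asymp\ell(N_j)^2$, so Lemma 4.4 applies with $\mathcal J'=\mathcal J$ and $\mathbf n(j)=(N_j,N_j)$. $\square$

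**Proof of Theorem 2.2:** Let $\mathcal J=\{j\ge j_0\}$, and let $a_j$ be the least integer with $2^{a_j}\ge j^3$. Generation $j$ has $b_j=j+1$, $r_j=1$, and one cell for each $t\in a_j\mathbb Z\cap[4^j,2\cdot4^j]$, given by
$$\mathbf B_c=\{1\}\times(2^t,2^{t+1}],\qquad q_c=2^t,\qquad\sigma_c=1/(jq_c).$$
Again each $\phi_c$ is a bijection, and (8) holds.

If $c'$ has a larger exponent than a cell $c$ of generation $j$, then $\sup I_{c'}\le2j^{-2}\inf I_c$. So $[\tau/N,\kappa/N]$ meets at most one interval $I_c$. Hence $(\mathbf R,[\tau/N,\kappa/N])$ is regular for every finite $\mathbf R$. By Lemma 4.3, the field is $w$-independent for $w\equiv\infty$.

Let $h$ violate (4). By (12), $\mathcal J'=\{j\ge j_0:h(N_j)\le j^L\}$ satisfies $\sum_{j\in\mathcal J'}1/j=\infty$ for some $L$. An index with $k_1\le j^{1/3}$ and $2^tj^{1/6}\le k_2\le2^tj^{1/3}$ satisfies $\mathbf{R_k}\supseteq\mathbf B_c$ and $j^{-5/6}\le|\mathbf k|\sigma_c\le j^{-1/3}$, so it is exposed to $c$. For $j\in\mathcal J'$, such indices in $\mathbf R_{(h(N_j),N_j)}$ have weight
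$$\gg\ell\big(\min(h(N_j),\lfloor j^{1/3}\rfloor)\big)\,4^j\gg\ell(h(N_j))\,\ell(N_j).$$
Lemma 4.4 applies with $\mathbf n(j)=(h(N_j),N_j)$. $\square$

**Proof of Theorem 2.3(i):** Here we average over translates, as in the usual proof of the mean ergodic theorem. Choose a nondecreasing positive integer function $W(N)$ such that $W/\log\Lambda\to\infty$, $W\le(\log\Lambda)^2$, and $2W\le w(N)$ for large $N$. We treat the indices with $k_1\ge k_2$. The others are handled by interchanging the coordinates.

With $N=|\mathbf k|$, put
$$f_{\mathbf k}^x=\mathbf 1_{\mathcal B_N(\mathbf{R_k}+(x,0))}-P(A_{\mathbf k}),\qquad\bar f_{\mathbf k}=\frac1W\sum_{a=0}^{W-1}f_{\mathbf k}^{2ak_1},\qquad g_{\mathbf k}=f_{\mathbf k}^0-\bar f_{\mathbf k}.$$
The $W$ translates lie in a rectangle with at most $2WN$ sites, and they are separated by at least $k_1\ge N^{1/3}$. By (7), for large $N$ all moments of $\bar f_{\mathbf k}+P(A_{\mathbf k})$ are within $W\alpha_N$ of those of an average of $W$ i.i.d. Bernoulli variables. Hoeffding's lemma and Lemma 4.2 give $P(|\bar f_{\mathbf k}|>\delta)\ll\Lambda^{-2-\epsilon/4}$.

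Apply Lemma 4.1 with $\mathbf k=(\lfloor e^s\rfloor,\lfloor e^t\rfloor)$ and use $1/k\le2\log(1+1/k)$. This shows that the contribution of the terms $\bar f_{\mathbf k}$ to $\Delta_{\mathbf n}$ tends to zero a.s.

It remains to treat
$$\Gamma_{\mathbf n}=\frac1{\ell(n_1)\ell(n_2)}\sum_{\mathbf k\in\mathbf{R_n},\ k_1\ge k_2}\frac{g_{\mathbf k}}{|\mathbf k|}.$$
Let $g_{\mathbf l}^x$ be the translate of $g_{\mathbf l}$ by $(x,0)$. The symmetric difference of $\mathbf{R_l}$ and its translate has at most $2xl_2$ sites, so (6) gives $E|g_{\mathbf l}^x-g_{\mathbf l}|\le4\kappa x/l_1$. By stationarity,
$$E[(f_{\mathbf k}^0-f_{\mathbf k}^x)g_{\mathbf l}]=E[f_{\mathbf k}^x(g_{\mathbf l}^x-g_{\mathbf l})].$$
Averaging over $x=2ak_1$ and using $|g_{\mathbf k}|\le1$, we obtain
$$|Eg_{\mathbf k}g_{\mathbf l}|\le\min\{1,\ 8\kappa W(|\mathbf k|)k_1/l_1\}.$$
For fixed $\mathbf k$, the sum over $l_1\ge k_1$ of this bound divided by $l_1$ is $\ll1+\log W(|\mathbf k|)$. Therefore
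$$E\Gamma_{\mathbf n}^2\ll\frac{1+\log W(n_1^2)}{\ell(n_1)}\ll\ell(n_1)^{-3/4}.$$

Put $m_r=\lceil e^{r^4}\rceil$. Then $\sum_r\sum_{r'\le r}E\Gamma^2_{(m_r,m_{r'})}<\infty$, so $\max_{r'\le r}|\Gamma_{(m_r,m_{r'})}|\to0$ a.s. The $g_{\mathbf k}$ are bounded and $\ell(m_{r+1})/\ell(m_r)\to1$. Hence $\Gamma_{\mathbf n}\to0$ a.s. as $\mathbf n\to\infty$ with $n_2\le n_1$. For $n_2>n_1$ we have $|\Gamma_{\mathbf n}|\le|\Gamma_{(n_1,n_1)}|$, which completes the proof. $\square$

**Proof of Theorem 2.3(ii):** By (12), there is $L\ge1/\kappa$ such that $\mathcal J=\{j\ge j_0:w(N_j)\le L\log j\}$ satisfies $\sum_{j\in\mathcal J}1/j=\infty$. Generation $j$ has $b_j=\rho$, $r_j=\lfloor\log j/\log\rho\rfloor$, and one cell for each integer $t\in[4^j,2\cdot4^j]$. This cell has $\mathbf B_c=\mathbb Z^2$ and $\sigma_c=\rho^{-2t}$. We take $q_c$ and $\phi_c$ from Lemma 4.5 with
$$H_c=\kappa L\rho^{2t}\log j.$$
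Then $\nu_c\ge4\kappa L\log j\ge r_j$, and (8) holds. Since $\phi_c$ is a homomorphism and the labels are uniform, the points of each generation have a translation invariant law.

Let $|\mathbf n|\le Nw(N)$. If $\sigma_c\le\kappa/N$, then $N\le\kappa\rho^{2t}\le N_j$. So $|\mathbf n|\le H_c$, and $\phi_c$ is injective on $\mathbf{R_n}$. Distinct intervals $I_c$ are separated by a factor of at least $\rho>\kappa/\tau$. Hence $(\mathbf{R_n},[\tau/N,\kappa/N])$ is regular, and the field is $w$-independent by Lemma 4.3.

Suppose that $\tau\rho^{2t}/4\le|\mathbf k|\le\tau\rho^{2t}/2$. Then $2\kappa/\rho\le|\mathbf k|\sigma_c\le\tau/2$ and $|\mathbf k|/q_c\ge\tau/(32\kappa L\log j)$. So $\mathbf k$ is exposed to $c$ if $\gamma$ is a small enough constant.

For large $x$ we have $\sum_{x\le|\mathbf k|\le2x}1/|\mathbf k|\gg\log x$, as is seen by summing first over $k_2$ for each $k_1\le x$. The indices above therefore have weight $\gg4^j$ for each cell. They are disjoint for different cells and lie in $\mathbf R_{(N_j,N_j)}$, so their total weight is $\gg16^j\asymp\ell(N_j)^2$. Lemma 4.4 gives $\liminf\Delta_{(n,n)}<0$ a.s.

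It remains to make the field ergodic. Independently for each $j$, mark the sites of $\mathbb Z^2$ independently with a small positive probability. Assign each site to the nearest marked site in Euclidean distance, breaking ties lexicographically. This divides $\mathbb Z^2$ into tiles. Choose the marking probability so small that $\mathbf R_{(N_j,N_j)}$ lies in one tile with probability at least $1-2^{-j}$. On the tile of a marked site $\mathbf z$, use an independent copy of the points of generation $j$, translated by $\mathbf z$.

The new field is a translation equivariant function of an i.i.d. field, so it is stationary and ergodic. Given the tilings, the proof of Lemma 4.3 still applies, because cut cells on different tiles use independent variables $\xi$. So the new field is $w$-independent and has marginal $F$.

By translation invariance of each generation, we can couple the two fields so that they have the same background and their points of generation $j$ agree on the tile containing $(1,1)$. By the Borel–Cantelli lemma, these points a.s. agree on $\mathbf R_{(N_j,N_j)}$ for all large $j$. Generation $j$ can affect $A_{\mathbf k}$ only if $|\mathbf k|\le N_j$. Hence only finitely many $\mathbf 1_{A_{\mathbf k}}$ differ between the two fields, and the lower limit is unchanged. $\square$

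**Proof of Corollary 3.1:** Take $\kappa=e^{-x}$ and $\tau=e^{-y}$, so that the levels are $\log N+x$ and $\log N+y$.

Suppose that $d(N)/\log\log\log N\to\infty$, and put $w=e^{d/2}$. Let $N$ be large and $|\mathbf n|\le Nw(N)$. By repeatedly doubling a side if necessary, we may assume that $|\mathbf n|\ge N$. Then
$$\log|\mathbf n|-d(|\mathbf n|)\le\log N-d(N)/2\le v_N.$$
So the independence in Definition 1.2 holds for all large $N$. This gives (1) and $\mathbf D_w$, and Theorem 2.1(i) applies.

In the other case, $w(N)=\exp(d(e^{2|x|}N^2)+|x|)$ violates (3). For large $|\mathbf n|$ put $N=|\mathbf n|e^{-d(|\mathbf n|)-x}$. Then $N\ge1$ and $|\mathbf n|\le e^{2|x|}N^2$, so $|\mathbf n|\le Nw(N)$. Also $v_N=\log|\mathbf n|-d(|\mathbf n|)$. Hence the field of Theorem 2.1(ii), with $F$ standard Gumbel, belongs to the class and violates the stated limit. $\square$

**Proof of Corollary 3.2:** Take the first column of the field in Theorem 2.2, with $F=\Phi$, $\kappa=\tau$ and $h\equiv1$. Its intervals $I_c$ are disjoint, so $(\mathbf R,[z,z])$ is regular for every finite $\mathbf R$ and every $z>0$. Lemma 4.3 gives independence at every level, and $P(M_k\le u_k)=e^{-\tau}$. The conclusion follows from Theorem 2.2. $\square$
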